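# THE NUMBER OF EQUATIONS IN A RANK-1 DETECTING MAPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algebraic methods for underdetermined Independent Component Analysis (ICA) rely on bilinear mappings that recognize, among all Hermitean $(J\times J)$ matrices, those of rank at most 1. The most economic mapping in use has $J(J+1)/2$ real components in the real case and $J^2$ in the complex case. We ask how many are necessary. For $J\geqslant3$, we show that the minimum lies between $J$ and $2J+4$ in the real case, and between $2J-2$ and $4J$ in the complex case. If the mapping must also provide a linear error bound, then the known mapping is optimal precisely when $J$ is odd. For even $J$, only $O(\log J)$ components can then be saved, and we determine the saving to within 4 (real case) or 1 (complex case).

## 1. INTRODUCTION

Consider a mixture of $R$ independent sources, observed by $J<R$ sensors, with mixing vectors in $\mathbb F^J$. We set $\beta=1$ for $\mathbb F=\mathbb R$ and $\beta=2$ for $\mathbb F=\mathbb C$. The Hermitean $(J\times J)$ matrices over $\mathbb F$ form a real vector space $\mathcal H$, with inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$ and dimension
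$$D=J+\beta J(J-1)/2 .$$
Let $\mathcal Z\subset\mathcal H$ be the set of matrices of rank at most 1. **Throughout the paper, $J\geqslant3$.**

For sources whose kurtoses have the same sign, De Lathauwer, De Moor, Vandewalle and Cardoso [10] extract matrices $H_1,\dots,H_R\in\mathcal H$ from the fourth-order cumulant. They then look for a real orthogonal matrix $Q$ such that every $\sum_s q_{sr}H_s$ belongs to $\mathcal Z$.

We call a symmetric real-bilinear mapping $\Omega=(\omega_1,\dots,\omega_m):\mathcal H\times\mathcal H\to\mathbb R^m$ *rank-1 detecting, of length $m$,* if
$$\Omega(X,X)=0\iff X\in\mathcal Z .$$
We specify such a mapping by listing its quadratic equations. With $(B_a)_{st}=\omega_a(H_s,H_t)$, the condition on $Q$ becomes the simultaneous off-diagonalization
$$\operatorname{diag}(Q^TB_aQ)=0,\qquad a=1,\dots,m. \tag{1}$$
Every rank-1 detecting mapping gives the same exact solutions of (1). Its length is the number of matrices to be processed.

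Mappings built from all $(2\times2)$ minors have length of order $J^4$; see [7] and, more recently, [13]. Algorithm 3 of [10], later called FOOBI-2 [9], uses a mapping $\Gamma$ of length $D$, for which the authors credit A.-J. van der Veen. It is given by $\Gamma(X,X)=2G(X)$, where
$$G(X)=X^2-\operatorname{tr}(X)X .$$
Remark 1 of [10] motivates this choice by the number of matrices in (1). We ask how far this economy can be taken: *what is the least length of a rank-1 detecting mapping?*

We are not aware of earlier work on this question. The closest results concern algebraically closed fields. Following Bruns and Schwänzl [6], Barile [3] showed that the complex symmetric matrices of rank at most 1 require $J(J+1)/2-2$ polynomial equations, whatever their degrees. Over the reals, a single quartic suffices, but it cannot be used in (1). For real quadratic equations, Barvinok's bound on Betti numbers [4], applied to the $2^{J-1}$ real points of $\mathcal Z$ with unit diagonal, gives a lower bound of order $J/\log J$.

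Section 2 shows that the least length is linear in $J$, although $\mathcal Z$ has codimension of order $J^2$. The mapping depends on a generic choice of parameters.

Section 3 gives a somewhat longer mapping that is explicit and comes with a square-root error bound.

Section 4 shows that any better error exponent requires $D-O(\log J)$ components, and exactly $D$ when $J$ is odd.

Our lower bounds concern mappings that work on all of $\mathcal H$, like those of [10]. They do not cover equations tailored to one given cumulant.

For a unit vector $x$, the tangent and normal spaces of $\mathcal Z$ at a nonzero multiple of $xx^H$ are
$$T_x=\{xz^H+zx^H: z\in\mathbb F^J\},\qquad N_x=\{Y\in\mathcal H:Yx=0\}.$$
We write $\tau=\dim T_x=\beta(J-1)+1$. All dimensions are real. We use three facts about semialgebraic sets and maps [5]. Taking an image does not increase dimension. The dimension of a set is at most that of its image plus the largest dimension of a fibre. Finally, $\dim(\overline S\setminus S)<\dim S$ for nonempty $S$.

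## 2. MAPPING 1

The matrix $X^2$ is positive semidefinite and has the same range as $X$. We impose just enough components of $G(X)=0$ to transfer one quadratic equation from $X$ to $X^2$. There it becomes a sum of nonnegative terms, which must vanish separately.

The equation comes from the classical Hopf maps. Let $\mathbb A$ be the algebra of real numbers, complex numbers, quaternions or octonions, of dimension $d=1,2,4,8$. In the complex case we allow only $d=2,4$, and let complex scalars act by right multiplication. Identify $\mathbb A^2$ isometrically with $\mathbb F^p$, where $p=2d/\beta$. For $y=(y_1,y_2)$, put
$$h(y)=(|y_1|^2,\ |y_2|^2,\ y_1\bar y_2)\in\mathbb R\times\mathbb R\times\mathbb A .$$
The $d+2$ components of $h$ are real quadratic forms, invariant under unit scalars of $\mathbb F$. They are therefore Hermitean forms. Hence there is a linear map on Hermitean $(p\times p)$ matrices, also denoted by $h$, with $h(yy^H)=h(y)$. Its first two components add up to the trace.

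Let $\ell(a,b,c)=ab-|c|^2$, and let $\ell(\cdot,\cdot)$ be the associated symmetric bilinear form. Then $\ell(h(y))=0$. The *Hopf lines* are
$$\{z:z_1=cz_2\}\quad(c\in\mathbb A),\qquad\text{and}\qquad\{z:z_2=0\}.$$
They form a $d$-dimensional family of $d$-dimensional subspaces that covers $\mathbb A^2$. The identities $(cy_2)\bar y_2=c|y_2|^2$ and $\langle c,z_1\bar z_2\rangle=\langle cz_2,z_1\rangle$, valid in all four algebras, give
$$2\ell(h(y),h(z))=\begin{cases}|y_2|^2\,|z_1-cz_2|^2&\text{if }y_1=cy_2,\\ |y_1|^2\,|z_2|^2&\text{if }y_2=0.\end{cases} \tag{2}$$
This quantity is nonnegative. For $y\neq0$, it vanishes only if $z$ lies in the Hopf line through $y$.

**Theorem 1.** Let $d\in\{1,2,4,8\}$ in the real case and $d\in\{2,4\}$ in the complex case, and let
$$n=\left\lceil\frac{3\beta(J-2)+2}{2d+1}\right\rceil .$$
For all $(U_1,\dots,U_n)\in(\mathbb F^{p\times J})^n$ outside a set of Lebesgue measure 0, the equations
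$$h(U_jG(X)U_j^H)=0,\qquad j=1,\dots,n, \tag{3}$$
$$\sum_{j=1}^n\ell\big(h(U_jXU_j^H)\big)=0,\qquad \operatorname{tr}G(X)=0 \tag{4}$$
define a rank-1 detecting mapping of length $n(d+2)+2$.

*Proof:* If $X=\pm xx^H$, then $G(X)=0$ and $\ell(\pm h(U_jx))=0$, so the equations hold.

Conversely, let $X=\sum_{r=1}^k\lambda_ru_ru_r^H$ be a solution, with nonzero $\lambda_r$ and orthonormal $u_r$. Put $t=\operatorname{tr}X$. If $k=2$, then $\operatorname{tr}G(X)=-2\lambda_1\lambda_2\neq0$. It remains to exclude $3\leqslant k\leqslant J$.

By (3), we have $h(U_jX^2U_j^H)=t\,h(U_jXU_j^H)$. Multiplying the first equation of (4) by $t^2$ therefore yields
$$\sum_j\sum_{r,s}\lambda_r^2\lambda_s^2\,\ell\big(h(U_ju_r),h(U_ju_s)\big)=0 .$$
By (2), every term vanishes. Using also the sum of the first two components of (3), we find that each $U=U_j$ satisfies
$$Uu_1,\dots,Uu_k\text{ lie in one Hopf line},\qquad \sum_r\lambda_r(\lambda_r-t)\|Uu_r\|^2=0. \tag{5}$$

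Fix $X$. The coefficients $\lambda_r(\lambda_r-t)$ are not all zero, since otherwise $t=kt$ and every $\lambda_r=t=0$. For a given Hopf line, the $k$-tuples allowed by (5) thus form a set of dimension at most $dk-1$. Letting the line vary adds at most $d$. The linear map $U\mapsto(Uu_1,\dots,Uu_k)$ is onto a space of dimension $2dk$. Hence (5) confines $U$ to a set of codimension at least $d(k-1)+1$. The tuples $(U_1,\dots,U_n)$ for which $X$ is a solution therefore have codimension at least
$$c_k=n\,(d(k-1)+1).$$

Next, the matrices $X$ of rank $k$ with $\|X\|=1$ and $\operatorname{tr}G(X)=0$ form a set of dimension at most
$$\delta_k=\beta k(J-k)+k+\beta k(k-1)/2-2 .$$
Indeed, the range accounts for $\beta k(J-k)$ parameters, and $\operatorname{tr}G$ is a nonzero quadratic form on the matrices supported on a given range.

The choice of $n$ gives $c_3>3\beta(J-2)+1=\delta_3$. For $k\geqslant4$,
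$$c_k-c_{k-1}=nd\geqslant c_3/3>\beta(J-2)\geqslant1+\beta(J-k)=\delta_k-\delta_{k-1}.$$
Thus $c_k>\delta_k$ for all $k\geqslant3$. The tuples that admit a solution of rank at least 3 consequently form a semialgebraic set of positive codimension. ■

For $d=4$, the numerator in the definition of $n$ is congruent to 2 modulo 3, so $n\leqslant(\beta(J-2)+3)/3$. The length is then at most $2J+4$ in the real case and $4J$ in the complex case. In the real case, $d=8$ gives a length below $30J/17+10$. Some values are listed in Table 1. The $U_j$ are chosen once and work for every mixture.

We now show that linear growth is necessary.

**Theorem 2.** Every rank-1 detecting mapping has length $m\geqslant\beta(J-2)+2$. That is, $m\geqslant J$ in the real case and $m\geqslant2J-2$ in the complex case.

*Proof:* Write $\omega_a(X,Y)=\langle W_aX,Y\rangle$, where $W_a$ is a self-adjoint operator on $\mathcal H$. For $\mu\in\mathbb R^m$, let $\Lambda(\mu)\subset\mathcal H\times\mathcal H$ be the graph of $\sum_a\mu_aW_a$. These graphs form a semialgebraic subset $\mathcal G_0$ of the Grassmannian of $D$-dimensional subspaces. Its closure $\mathcal G$ is compact, and
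$$\dim\mathcal G_0\leqslant m,\qquad\dim(\mathcal G\setminus\mathcal G_0)\leqslant m-1. \tag{6}$$
By continuity, every $\Lambda\in\mathcal G$ satisfies
$$\langle X,Y'\rangle=\langle X',Y\rangle\qquad\text{for all }(X,Y),(X',Y')\in\Lambda. \tag{7}$$
Consider the $D$-dimensional manifold
$$\mathcal N=\{(xx^H,Y):x\neq0,\ Y\in\mathcal H,\ Yx=0\}.$$
We show that the members of $\mathcal G$ cover $\mathcal N$, and then bound the part that one member can cover.

*Covering.* We use a penalty argument, as in McShane's proof of the multiplier rule [14]. Let $(X_*,Y_*)\in\mathcal N$, and let $K$ be a small closed ball around $X_*$. The set $\mathcal Z$ is smooth at $X_*$, and $Y_*$ is normal to it. For large $c$, the function
$$\phi(X)=c\|X-X_*\|^2-\langle Y_*,X-X_*\rangle$$
is therefore positive on $(\mathcal Z\cap K)\setminus\{X_*\}$.

Let $X_i$ minimize $\phi(X)+i\|\Omega(X,X)\|^2$ on $K$, for $i=1,2,\dots$ The minimum is at most 0. Every accumulation point thus lies in $\mathcal Z$ and satisfies $\phi\leqslant0$, so $X_i\to X_*$. For large $i$, the gradient vanishes at $X_i$, which means that
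$$\big(X_i,\ Y_*-2c(X_i-X_*)\big)\in\Lambda\big(4i\,\Omega(X_i,X_i)\big).$$
A limit of a subsequence of these subspaces belongs to $\mathcal G$ and contains $(X_*,Y_*)$.

*Intersection with one subspace.* Let $\Lambda\in\mathcal G$ meet $\mathcal N$. Let $S$ be the projection of $\Lambda$ on the first factor, let $S_1=\{yy^H\in S:y\neq0\}$, and put $\delta=\dim S_1$.

Fix $xx^H\in S_1$. If $(xx^H,Y)$ and $(xx^H,Y')$ lie in $\Lambda\cap\mathcal N$, then $Y-Y'$ is orthogonal to $T_x$. It is also orthogonal to $S$, by (7). The fibre of $\Lambda\cap\mathcal N$ over $xx^H$ thus has dimension at most $D-\dim(S+T_x)$.

Let $\Pi$ be the orthogonal projector on $x^\perp$. The linear map $\pi(X)=\Pi X\Pi$ has kernel $T_x$. Its fibres in $S_1$ have dimension at most $\beta$: for $w\perp x$, the equality $\pi(yy^H)=ww^H$ implies $yy^H=(w+\alpha x)(w+\alpha x)^H$ for some $\alpha\in\mathbb F$. Consequently,
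$$\dim(S+T_x)=\tau+\dim\pi(S)\geqslant\tau+\delta-\beta ,$$
and we obtain
$$\dim(\Lambda\cap\mathcal N)\leqslant\delta+D-(\tau+\delta-\beta)=D-\tau+\beta. \tag{8}$$

*Counting.* A member of $\mathcal G_0$ is a graph, so it meets $\mathcal N$ in dimension at most $\tau$. The covering property, (6) and (8) now give
$$D\leqslant\max\{m+\tau,\ m-1+D-\tau+\beta\}.$$
Hence $m\geqslant\min\{D-\tau,\ \beta(J-2)+2\}$. For $J\geqslant3$, we have $D-\tau=(J-1)(\beta(J-2)+2)/2\geqslant\beta(J-2)+2$. ■

**Remark 1.** The proof only needs the zeros of $\Omega$ to be correct near one rank-1 matrix. Under that weaker assumption, the bound is sharp to within $\beta$. Indeed, consider the $\beta(J-1)+2$ real equations $G(X)e_1=0$ and $\operatorname{tr}G(X)=0$. If $Xe_1\neq0$, they say that $\operatorname{tr}X$ is an eigenvalue of $X$ and that $\operatorname{tr}X^2=(\operatorname{tr}X)^2$. All other eigenvalues then vanish.

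## 3. MAPPING 2

At the price of a larger constant, we can avoid the generic choice and obtain an error bound. Let $v(s)=(1,s,\dots,s^{J-1})^T$ for real $s$, and let $U(s)$ be the $(2\times J)$ matrix with rows $v(s)^T$ and $v'(s)^T$. Consider the real polynomials
$$v^TG(X)v,\qquad v'^TG(X)v',\qquad\operatorname{Im}\big(v'^TG(X)v\big). \tag{9}$$
Their degrees are at most $2J-2$, $2J-4$ and $2J-4$, and the last one is absent in the real case. Their coefficients are weighted sums along the anti-diagonals of $G(X)$. Sums of this kind were used as linear measurements of pure quantum states in [8].

**Theorem 3.** Let $\Omega(X,X)$ consist of the coefficients of the polynomials (9), together with
$$\sum_{j=1}^{2J-3}\det\big(U(j)XU(j)^T\big).$$
Then $\Omega$ is rank-1 detecting, of length $4J-3$ in the real case and $6J-6$ in the complex case. Moreover, for a constant $C$ depending on $J$,
$$\operatorname{dist}(X,\mathcal Z)\leqslant C\,\|\Omega(X,X)\|^{1/2}\qquad\text{for all }X\in\mathcal H. \tag{10}$$

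*Proof:* All components vanish on $\mathcal Z$, so it suffices to prove (10). By homogeneity, let $\|X\|=1$. Put $\varepsilon=\|\Omega(X,X)\|$ and $t=\operatorname{tr}X$.

The real part of $v'^TG(X)v$ is half the derivative of $v^TG(X)v$. Every entry of $U(j)G(X)U(j)^T$ is thus a fixed linear combination of the components of $\Omega(X,X)$. Uniformly in $X$, it follows that
$$\sum_j\det\big(U(j)X^2U(j)^T\big)=t^2\sum_j\det\big(U(j)XU(j)^T\big)+O(\varepsilon)=O(\varepsilon).$$
Write $X=\sum_r\lambda_ru_ru_r^H$, with $u_1,\dots,u_J$ orthonormal and $|\lambda_1|$ maximal. By the Cauchy–Binet formula, the left-hand side equals
$$\sum_{r<l}\lambda_r^2\lambda_l^2\,\kappa(u_r,u_l),\qquad\text{where}\quad\kappa(x,y)=\sum_j\big|\det[U(j)x,\ U(j)y]\big|^2 .$$

Now $\det[U(s)x,\ U(s)y]$ is the Wronskian of the polynomials $v^Tx$ and $v^Ty$. It is nonzero when $x$ and $y$ are independent, and its degree is at most $2J-4$. It cannot vanish at all $2J-3$ points. By compactness, $\kappa\geqslant\kappa_0>0$ on orthonormal pairs. Since $\lambda_1^2\geqslant1/J$, the sum is at least
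$$\frac{\kappa_0}{J}\sum_{l\geqslant2}\lambda_l^2=\frac{\kappa_0}{J}\operatorname{dist}(X,\mathcal Z)^2 .\qquad ■$$

| $J$ | 3 | 4 | 5 | 6 | 7 | 8 | 16 | 32 |
|---|---|---|---|---|---|---|---|---|
| Real, $\Gamma$ | 6 | 10 | 15 | 21 | 28 | 36 | 136 | 528 |
| Real, Mapping 1 | 6 | 8 | 12 | 12 | 12 | 18 | 32 | 62 |
| Real, $m_{\rm st}$ | 6 | 6–8 | 15 | 19–20 | 28 | 28–32 | 127–128 | 518–519 |
| Complex, $\Gamma$ | 9 | 16 | 25 | 36 | 49 | 64 | 256 | 1024 |
| Complex, Mapping 1 | 8 | 14 | 18 | 20 | 26 | 32 | 62 | 128 |
| Complex, $m_{\rm st}$ | 9 | 11–12 | 25 | 33–34 | 49 | 57–58 | 247–248 | 1013–1014 |

**Table 1.** The length of $\Gamma$; the length in Theorem 1 for the best $d$; the bounds of Theorem 6 on the least length $m_{\rm st}$ of a stable mapping.

## 4. MAPPING 3

With estimated cumulants, one would prefer an error bound without a square root. We call a rank-1 detecting mapping *stable* if, for some constant $C$,
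$$\operatorname{dist}(X,\mathcal Z)\leqslant C\,\|\Omega(X,X)\|\qquad\text{whenever }\|X\|=1 .$$

**Theorem 4.** For a rank-1 detecting mapping $\Omega$, the following are equivalent:

(i) $\Omega$ is stable.

(ii) For some $\alpha>1/2$ and some $C$, we have $\operatorname{dist}(X,\mathcal Z)\leqslant C\|\Omega(X,X)\|^\alpha$ whenever $\|X\|=1$.

(iii) For every unit vector $x$, the map $Y\mapsto\Omega(xx^H,Y)$ is injective on $N_x$.

*Proof:* Up to a real factor, any nonzero matrix in $\mathcal H$ has the form $X=xx^H+Y$, with $\|x\|=1$ and $Y\in N_x$ of spectral norm at most 1. Then $1\leqslant\|X\|\leqslant\sqrt J$, $\operatorname{dist}(X,\mathcal Z)=\|Y\|$, and
$$\Omega(X,X)=2\Omega(xx^H,Y)+\Omega(Y,Y). \tag{11}$$
Clearly (i) implies (ii). If (iii) fails, let $Y$ tend to 0 in the kernel. Then (11) is $O(\|Y\|^2)$, so (ii) fails.

If (iii) holds, compactness and (11) give $\|\Omega(X,X)\|\geqslant c\|Y\|$ for small $Y$, with $c>0$ independent of $x$. On the compact set where $\|Y\|$ is bounded away from 0, the vector $\Omega(X,X)$ does not vanish. This proves (i). ■

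The exponent in (10) is therefore the best possible for a mapping that is not stable. The mapping $\Gamma$ is stable, because
$$\Gamma(xx^H,Y)=-Y-\operatorname{tr}(Y)\,xx^H\qquad(\|x\|=1,\ Y\in N_x). \tag{12}$$

For even $J$, it can be shortened. Let $2^\nu$ be the largest power of 2 dividing $J$. If $\nu=4a+b$ with $0\leqslant b\leqslant3$, the Radon–Hurwitz number is $\rho(J)=8a+2^b$. For even $J$, there exist $P_1,\dots,P_k\in\mathcal H$ with
$$P_aP_b+P_bP_a=2\delta_{ab}I,$$
where $k=\rho(J/2)+1$ in the real case and $k=2\nu+1$ in the complex case. These are the classical anticommuting families, cf. [2]. Let $\mathcal L$ be their real span. Its nonzero elements are nonsingular, and they are traceless because $k\geqslant2$.

**Theorem 5.** Let $J$ be even. The $D-k$ equations expressing $G(X)\in\mathcal L$, together with
$$q(X):=\sum_{a=1}^k\Big(\operatorname{tr}(P_aXP_aX)-\big(\operatorname{tr}(P_aX)\big)^2\Big)=0,$$
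define a stable rank-1 detecting mapping of length $D-k+1$.

*Proof:* The equations hold on $\mathcal Z$. Since $\Gamma$ is rank-1 detecting, the converse follows if we show that $0\neq G(X)\in\mathcal L$ implies $q(X)<0$.

An orthogonal recombination of the $P_a$ preserves their relations and $q$. We may thus assume that $G(X)=cP_1$ with $c>0$. Taking traces gives $\operatorname{tr}X^2=(\operatorname{tr}X)^2$. After multiplying $X$ by a real factor, we have $\operatorname{tr}X=\operatorname{tr}X^2=1$, and no eigenvalue exceeds 1.

The matrix $X$ commutes with $cP_1=X^2-X$. Write $X=X_++X_-$, where $X_\pm$ is supported on the $\pm1$ eigenspace of $P_1$. On the first eigenspace, the eigenvalues of $X$ satisfy $\lambda^2-\lambda>0$, so they are negative. On the second, they satisfy $\lambda^2-\lambda<0$, so they are positive. Hence
$$\operatorname{tr}(P_1X)=2\operatorname{tr}X_+-1<-1,$$
and the term $a=1$ of $q(X)$, which equals $1-(\operatorname{tr}(P_1X))^2$, is negative.

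For $a\geqslant2$, the matrix $P_a$ interchanges the two eigenspaces. The corresponding term equals $2\operatorname{tr}(P_aX_+P_aX_-)\leqslant0$. Thus $q(X)<0$.

For stability, suppose that $Y\in N_x$ and $\Gamma(xx^H,Y)\in\mathcal L$. Taking the trace in (12) gives $\operatorname{tr}Y=0$. Then $Y$ is a singular element of $\mathcal L$, so $Y=0$. Theorem 4 applies. ■

No stable mapping can be much shorter. The obstruction is topological. For the different problem of counting linear measurements of rank-1 matrices, topological bounds were used in [11].

Besides standard facts on vector bundles [12, 15], we need two theorems of Adams [1]:

**(A)** If there is a fibrewise map of degree $\pm g$, with $g\geqslant1$, between the sphere bundles of two real vector bundles over a finite complex, then their $g^e$-fold sums are fibre homotopy equivalent for some $e$.

**(B)** Let $\xi$ be the tautological line bundle over $\mathbb RP^{k-1}$. The sum of $n$ copies of $\xi$ is stably fibre homotopy trivial if and only if $k\leqslant\rho(n)$.

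**Theorem 6.** Let $m_{\rm st}$ be the least length of a stable rank-1 detecting mapping. If $J$ is odd, then $m_{\rm st}=D$. If $J$ is even, then
$$D-\rho(J)\leqslant m_{\rm st}\leqslant D-\rho(J/2)\qquad\text{(real case)},$$
$$D-2\nu-1\leqslant m_{\rm st}\leqslant D-2\nu\qquad\text{(complex case)}.$$
In particular, $\Gamma$ is a shortest stable mapping if and only if $J$ is odd.

*Proof:* The upper bounds follow from (12) and Theorem 5. Let $\Omega$ be stable, of length $m=D-k$ with $k\geqslant1$.

Over $M=\{xx^H:\|x\|=1\}\cong\mathbb FP^{J-1}$, the spaces $T_x$ and $N_x$ form bundles $T\cong TM\oplus\mathbb R$ and $N$, with $T\oplus N\cong\mathbb R^D$. By Theorem 4, $\Omega$ embeds $N$ in the trivial bundle $\mathbb R^m$. Let $E$ be the orthogonal complement of its image. Then
$$T\oplus\mathbb R^m\cong T\oplus N\oplus E\cong E\oplus\mathbb R^D .$$
Stably isomorphic real bundles are isomorphic when their common rank exceeds the dimension of the base [12]. Since $T$ has rank $\dim M+1$, we obtain
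$$T\cong E\oplus\mathbb R^k. \tag{13}$$
Thus $T$ has $k$ everywhere independent sections. Write them as $xz_a(x)^H+z_a(x)x^H$, with $x^Hz_a(x)$ real. This determines continuous maps $z_1,\dots,z_k$ on the unit sphere. They are pointwise independent over $\mathbb R$, and $z_a(\theta x)=\theta z_a(x)$ for unit scalars $\theta$.

*Real case.* We show that $k\leqslant\rho(J)$, and may assume $k\geqslant2$. For $w\in S^{k-1}$, let $f_w(x)$ be the normalization of $\sum_aw_az_a(x)$. This is an odd self-map of $S^{J-1}$, so by Borsuk's theorem it has odd degree $\pm g$, independent of $w$.

Since $f_{-w}=-f_w$, the formula $([w],x)\mapsto[w,f_w(x)]$ defines a fibrewise map from $\mathbb RP^{k-1}\times S^{J-1}$ to $(S^{k-1}\times S^{J-1})/\pm$. The latter is the sphere bundle of $J$ copies of $\xi$. By (A) and (B), we have $k\leqslant\rho(g^eJ)=\rho(J)$.

*Complex case.* Adjoin $z_0(x)=\mathrm ix$. As $x^Hz_0(x)$ is not real, we get $k+1$ sections, independent over $\mathbb R$, of the sum $V$ of $J$ copies of the hyperplane bundle $\eta$. Orthonormalize them for the real inner product.

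On the complex exterior algebra bundle $\bigwedge V$, consider for each section the operator of exterior multiplication plus its adjoint. Together with the parity operator, these are $k+2$ anticommuting complex-linear involutions.

Suppose that $k\geqslant2\nu+2$. The complex Clifford algebra on $2\nu+4$ generators then acts on $\bigwedge V$. It is the full matrix algebra of size $2^{\nu+2}$, so $\bigwedge V$ is a sum of $2^{\nu+2}$ isomorphic bundles. However, in
$$K(\mathbb CP^{J-1})=\mathbb Z[y]/(y^J),\qquad y=\eta-1,$$
the class of $\bigwedge V$ is $(1+\eta)^J=(2+y)^J$. The coefficient of $y^{J-1}$ is $2J$, which is not divisible by $2^{\nu+2}$. Hence $k\leqslant2\nu+1$.

*Odd $J$.* In both cases, only $k=1$ remains to be excluded. By (13), the bundle $E$ then has rank $\dim M$ and the same Stiefel–Whitney classes as $TM$. Choose a smooth section $\sigma$ of $E$ that is transverse to the zero section. Modulo 2, its number of zeros is the Euler characteristic of $M$ [15]. This is 1 in the real case and $J$ in the complex case, so the number is odd.

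The smooth map
$$f:\mathbb P(\mathcal H)=\mathbb RP^{D-1}\to\mathbb R^{D-1},\qquad f([X])=\Omega(X,X)/\|X\|^2,$$
vanishes exactly on the image of $M$. The points $[xx^H+Y]$, with $Y\in N_x$ small, form a tubular neighbourhood of this set. Let $\chi$ be a smooth function with values in $[0,1]$, supported in a thin tube and equal to 1 near $M$. Put
$$\tilde f=\chi\cdot\big(2\Omega(xx^H,Y)+\sigma(xx^H)\big)+(1-\chi)f .$$
By (11), the component of $\tilde f$ orthogonal to $E_x$ is $2\Omega(xx^H,Y)+O(\|Y\|^2)$, with a constant independent of $\chi$. If the tube is thin enough, this component vanishes only for $Y=0$.

The zeros of $\tilde f$ are therefore those of $\sigma$. They are nondegenerate, by Theorem 4(iii) and the transversality of $\sigma$. Thus $\tilde f$ has degree 1 modulo 2. But its image is compact, so it omits a value and has degree 0. This contradiction gives $m_{\rm st}=D$. ■

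**Remark 2.** For even $J$, we have $\rho(J)-\rho(J/2)\in\{1,2,4\}$ and $\rho(J)\leqslant2\nu+2$. The bounds of Theorem 6 thus differ by at most 4 in the real case and by 1 in the complex case. A stable mapping never saves more than $2\log_2J+2$ components with respect to $\Gamma$.

## 5. CONCLUSION

For $J\geqslant3$, the least length of a rank-1 detecting mapping lies between $J$ and $\min(2J+4,\ 30J/17+10)$ in the real case, and between $2J-2$ and $4J$ in the complex case. The off-diagonalization problem of [10] can therefore be posed with $O(J)$ matrices without changing its exact solutions. An error bound with exponent $1/2$ is available at length $O(J)$, whereas any larger exponent requires length $D-O(\log J)$. Among stable mappings, $\Gamma$ is optimal exactly for odd $J$. The best constant in the linear bound, and the exact value of $m_{\rm st}$ for even $J$, remain open. We have not studied the convergence of the Jacobi iteration for the new mappings.
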